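\documentclass[a4paper]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{V}\mathrm{ar}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\CPe}{C_{\mathrm{P},\eps}}
\numberwithin{equation}{section}

\title{A short proof of the generalized bound for active subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Teixeira Parente, Wallin, and Wohlmuth bounded the error of the active subspace method for independent exponential inputs, whose conditional Poincar\'e constants can be unbounded.
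We give a short proof of their theorem, including the moment bound for these constants over all subspaces.
It rests on one pointwise estimate: on the $m$-dimensional slice through a point $x$, the Poincar\'e constant is at most $43(x_1+\cdots+x_n+m)^2$, whatever the direction of the slice.
The estimate follows from the classical uniformly log-concave case and a dilation.
Bobkov's inequality, a worst-case rotation, and the geometry of simplices are not needed, and the final constant improves by a factor of more than $2.5\,m$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A function of many variables is much cheaper to study if it depends mostly on a few linear combinations of them.
The \textit{active subspace method} (ASM)~\cite{CDW} selects such combinations from the second moment matrix of the gradient and averages the function over the remaining, inactive directions.
The resulting error is estimated by applying a Poincar\'e inequality on each slice parallel to the inactive subspace.

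For uniformly log-concave inputs and their bounded perturbations, a single Poincar\'e constant serves for all slices; see, e.\,g.,~\cite{CT,Zahm}.
The mean squared error is then at most a multiple of the \textit{inactive trace}, the sum of the discarded eigenvalues.
Teixeira Parente, Wallin, and Wohlmuth~\cite{TWW} showed that no such constant exists for independent exponential inputs.
Their main theorem~\cite[Theorem~4.5]{TWW} instead bounds the moments of the conditional Poincar\'e constant, uniformly over all subspaces.
This gives an error bound of order $1/(1+\eps)$ in the inactive trace for every $\eps>0$.

Their derivation of the moment bound has three stages.
First, Bobkov's inequality~\cite{Bobkov}, a consequence of an isoperimetric theorem for log-concave measures (see also~\cite{KLS}), reduces the problem to conditional variances.
Secondly, a particular rotation is taken to be the worst case; this step is motivated by computations in two dimensions but is not proved.
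Thirdly, the variances for that rotation are estimated from heights and volumes of regular simplices.

We replace all three stages by Lemma~\ref{lem:main}, which bounds the Poincar\'e constant of a slice in terms of its dimension and the minimum of the potential on it.
The minimum is at most the potential at the random input itself, and the latter is a Gamma variable that does not depend on the subspace.
Uniformity over all subspaces is therefore automatic.
The only functional inequality we quote is the one for uniformly log-concave densities~\cite{BL}, and no result of~\cite{TWW} is assumed.

Several ideas are borrowed.
The concluding use of H\"older's inequality is that of~\cite{TWW}.
Adding a local Poincar\'e inequality to an integration by parts estimate for the tails is the Lyapunov method of Bakry, Barthe, Cattiaux, and Guillin~\cite{BBCG}, the closest precedent for our lemma.
Related radial estimates on convex bodies appear in~\cite{KM}.
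The local constant in~\cite{BBCG} involves the exponential of the oscillation of the potential on a ball, which is too large for the present purpose.
We avoid it by inserting a Gaussian weight, a variant of the familiar perturbation argument of~\cite{HS}.
We also write the integration by parts as a dilation, so that the faces of a slice need no attention.

Section~\ref{sec:as} fixes the notation, and Section~\ref{sec:normal} states the classical inequality that we use.
The proof is given in Section~\ref{sec:main}.
Section~\ref{sec:future} mentions a remaining question, and Section~\ref{sec:summary} concludes.

\section{Active subspaces}
\label{sec:as}
Let $1\le k\le n-1$ and $m\coloneqq n-k$, and write $\norm{\cdot}$ for the Euclidean norm.
Let $X$ be a random vector in $\R^n$ with a log-concave density $\rho_X$.
The function of interest $f$ is continuously differentiable on the support of $\rho_X$ and, as in~\cite{TWW}, satisfies
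\begin{equation}
  \label{eq:L}
  \norm{\nabla f}^2\le L .
\end{equation}
Since the support is convex, $f$ is Lipschitz.
Diagonalize
\[
  \E[\nabla f(X)\nabla f(X)^\top]=W\operatorname{diag}(\lambda_1,\dots,\lambda_n)W^\top,
  \qquad \lambda_1\ge\cdots\ge\lambda_n\ge0,
\]
and split the orthogonal matrix $W=(W_1\ W_2)$ after its $k$-th column.
The active and inactive variables are $Y\coloneqq W_1^\top X$ and $Z\coloneqq W_2^\top X$.
The ASM approximation of $f$ is $f_g(X)\coloneqq\E[f(X)\mid Y]$.
Taking a trace gives
\begin{equation}
  \label{eq:trace}
  \E[\norm{W_2^\top\nabla f(X)}^2]=\lambda_{k+1}+\cdots+\lambda_n .
\end{equation}

Let $\mu$ be a probability measure with a density on an affine subspace $H\subseteq\R^n$.
Its \textit{Poincar\'e constant} is the least $C$ such that
\[
  \Var_\mu(u)\le C\int\norm{\nabla u}^2\dd\mu
\]
for all Lipschitz functions $u$ on $H$, the gradient being taken along $H$.
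By truncation and mollification, smooth compactly supported functions give the same constant, as do locally Lipschitz functions in $L^2(\mu)$.

For almost every value $y$ of $Y$, the law of $X$ given $Y=y$ has a density proportional to $\rho_X$ on the $m$-dimensional slice
\[
  H_y\coloneqq\{x\in\R^n : W_1^\top x=y\}.
\]
Let $C_y$ be its Poincar\'e constant.
This is also the constant of $Z$ given $Y=y$, because $z\mapsto W_1y+W_2z$ is an isometry.
It is measurable in $y$, since countably many test functions suffice.
The gradient of $f$ along $H_y$ has norm $\norm{W_2^\top\nabla f}$, so
\begin{equation}
  \label{eq:mse}
  \E[(f(X)-f_g(X))^2]=\E[\Var(f(X)\mid Y)]\le\E[C_Y\norm{W_2^\top\nabla f(X)}^2].
\end{equation}
The random variable $C_Y$ makes sense for every orthogonal matrix $W$, whether or not it comes from $f$.
Following~\cite{TWW}, for $\eps>0$ we set
\begin{equation}
  \label{eq:CPe}
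  p\coloneqq\frac{1+\eps}{\eps},\qquad
  \CPe\coloneqq L^{1/p}\sup_{W\text{ orth.}}\E[C_Y^p]^{1/p}.
\end{equation}

\section{Normal distributions with a log-concave factor}
\label{sec:normal}
By a \textit{convex potential} on an affine subspace $H\subseteq\R^n$ we mean a convex, lower semicontinuous function $V\colon H\to[0,+\infty]$ that is finite on some non-empty open subset of $H$.
We use the classical fact that multiplying an isotropic normal density by $e^{-V}$ does not increase its Poincar\'e constant.

\begin{theorem}[Brascamp--Lieb]
  \label{thm:BL}
  If $V$ is a convex potential on $H$ and $R>0$, then the probability measure on $H$ with density proportional to $\exp(-V(x)-\norm{x}^2/R^2)$ has Poincar\'e constant at most $R^2/2$.
\end{theorem}

For smooth $V$, this is~\cite[Theorem~4.1]{BL}, or the Bakry--\'Emery criterion, since the Hessian of $V+\norm{x}^2/R^2$ along $H$ is at least $(2/R^2)I$.
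For general $V$, mollify $\inf_{x'\in H}\{V(x')+j\norm{x-x'}\}$ at scale $j^{-2}$.
This gives smooth, non-negative, convex functions that tend to $V$ pointwise as $j\to\infty$, and the inequality passes to the limit by dominated convergence.

\section{Main results}
\label{sec:main}
The potential $x_1+\cdots+x_n$ of the exponential distribution is convex and dominates $\norm{x}$ on the orthant.
Both properties survive restriction to any slice, and they are all that is needed to bound its Poincar\'e constant.

\subsection{Convex functions $V$ that dominate the norm}

\begin{lemma}
  \label{lem:main}
  Let $V$ be a convex potential on an affine subspace $H\subseteq\R^n$ of dimension $m\ge1$, and suppose that $V(x)\ge\norm{x}$ on $H$.
  Then the probability measure $\mu$ on $H$ with density proportional to $e^{-V}$ has Poincar\'e constant at most $43\,(m+\min V)^2$.
\end{lemma}

\begin{proof}
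Since $V$ is lower semicontinuous and $V(x)\ge\norm{x}$, it has a minimizer $a$.
Put
\[
  r\coloneqq m+V(a)\ge1,\qquad w(x)\coloneqq\exp\bigl(-\norm{x}^2/(3r)^2\bigr),\qquad P\coloneqq\{V<\infty\}.
\]
We split the variance by means of the pointwise inequality
\begin{equation}
  \label{eq:split}
  1\le 3w+2\,\frac{V-r}{V+r}\qquad\text{on }P .
\end{equation}
With $\tau\coloneqq V/(3r)$, it is equivalent to $(1-\tau)/(1+3\tau)\le w$.
This is clear for $\tau\ge1$, and for $\tau<1$ it follows from $1-\tau\le1-\tau^2\le e^{-\tau^2}\le w$.

Let $u$ be Lipschitz.
After subtracting a constant, we may assume that $\int uw\dd\mu=0$.
Theorem~\ref{thm:BL} with $R=3r$, together with $w\le1$, handles the first term of~\eqref{eq:split}:
\begin{equation}
  \label{eq:bulk}
  \int u^2w\dd\mu\le\frac{9r^2}{2}\int\norm{\nabla u}^2\dd\mu .
\end{equation}

For the second term, we shrink $P$ towards $a$.
For $0<t\le1$, the map $x\mapsto x_t\coloneqq a+t(x-a)$ sends $P$ into itself and has Jacobian $t^m$.
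Moreover, $V(x_t)\le tV(x)+(1-t)V(a)\le V(x)$.
Hence
\[
  J(t)\coloneqq t^m\int_P u(x_t)^2\,\frac{e^{-tV(x)-(1-t)V(a)}}{V(x)+r}\dd x
  \;\le\; t^m\int_P u(x_t)^2\,\frac{e^{-V(x_t)}}{V(x_t)+r}\dd x
  \;\le\; J(1).
\]
The left derivative of $J$ at $t=1$ is therefore non-negative, that is,
\[
  \int_P\frac{(r-V)\,u^2+2u\,\nabla u^\top(x-a)}{V+r}\,e^{-V}\dd x\ge0 .
\]
We may differentiate under the integral because $u$ is differentiable almost everywhere and, for $t\ge1/2$, the difference quotients are bounded by a multiple of $(1+V)^2e^{-V/2}$, hence by a multiple of $e^{-\norm{x}/4}$.
Since $\norm{x-a}\le V(x)+V(a)\le V(x)+r$, we obtain
\begin{equation}
  \label{eq:tail}
  \int\frac{V-r}{V+r}\,u^2\dd\mu\le2\int|u|\,\norm{\nabla u}\dd\mu
  \le\frac14\int u^2\dd\mu+4\int\norm{\nabla u}^2\dd\mu .
\end{equation}

Now multiply~\eqref{eq:split} by $u^2$, integrate, and insert~\eqref{eq:bulk} and~\eqref{eq:tail}:
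\[
  \int u^2\dd\mu\le\frac12\int u^2\dd\mu+\Bigl(\frac{27r^2}{2}+8\Bigr)\int\norm{\nabla u}^2\dd\mu .
\]
As $\Var_\mu(u)\le\int u^2\dd\mu<\infty$, the Poincar\'e constant is at most $27r^2+16\le43r^2$.
\end{proof}

\subsection{Independent exponential random variables}

\begin{theorem}
  \label{thm:main}
  Let $X_1,\dots,X_n$ be independent and exponentially distributed with unit rates, and let $f$ satisfy~\eqref{eq:L}.
  Then, for every $1\le k\le n-1$ and $\eps>0$,
  \begin{equation}
    \label{eq:main1}
    \E[(f(X)-f_g(X))^2]\le\CPe\,(\lambda_{k+1}+\cdots+\lambda_n)^{1/(1+\eps)}
  \end{equation}
  and
  \begin{equation}
    \label{eq:main2}
    \CPe\le172\left(L\,\frac{\Gamma(n+2+2/\eps)}{(n-1)!}\right)^{\eps/(1+\eps)}.
  \end{equation}
\end{theorem}

\begin{proof}
Here $\rho_X=e^{-V}$, where $V(x)=x_1+\cdots+x_n$ on $\R_{\ge0}^n$ and $V=+\infty$ elsewhere, so $V(x)\ge\norm{x}$.
The variable $S\coloneqq V(X)$ has the Gamma density $s^{n-1}e^{-s}/(n-1)!$.

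Let $W$ be any orthogonal matrix.
Almost surely, $X$ lies in the open orthant, and then Lemma~\ref{lem:main} applies to the restriction of $V$ to $H_Y$.
Since $X\in H_Y$, the minimum of this restriction is at most $S$.
Thus
\begin{equation}
  \label{eq:pointwise}
  C_Y\le43\,(S+m)^2\qquad\text{almost surely.}
\end{equation}
Minkowski's inequality and $m\le n=\E[S]\le\E[S^{2p}]^{1/(2p)}$ give
\[
  \E[C_Y^p]^{1/p}\le172\,\E[S^{2p}]^{1/p}=172\left(\frac{\Gamma(n+2p)}{(n-1)!}\right)^{1/p}.
\]
The right-hand side does not depend on $W$, and $2p=2+2/\eps$, which proves~\eqref{eq:main2}.

Finally, let $W$ be the matrix of eigenvectors and $D\coloneqq\norm{W_2^\top\nabla f(X)}^2\le L$.
By H\"older's inequality,
\[
  \E[C_YD]\le\E[C_Y^p]^{1/p}\,\E[D^{1+\eps}]^{1/(1+\eps)}
  \le L^{1/p}\,\E[C_Y^p]^{1/p}\,\E[D]^{1/(1+\eps)} .
\]
Together with~\eqref{eq:trace} and~\eqref{eq:mse}, this proves~\eqref{eq:main1}.
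\end{proof}

Theorem~\ref{thm:main} contains~\cite[Theorem~4.5]{TWW}, including its explicit constant.
That result asserts the error bound with a constant $C_{\exp^n}\ge\CPe$, given in its proof as
\[
  C_{\exp^n}=432\,m^{1-1/p}\left(L\,\frac{\Gamma(n+2p)}{(n-1)!}\sum_{i=1}^{m}\Bigl(\frac{k+i}{k+i-1}\Bigr)^{p}\right)^{1/p}.
\]
The sum is at least $m$, so $C_{\exp^n}$ exceeds the right-hand side of~\eqref{eq:main2} by a factor of at least $432\,m/172>2.5\,m$.

The square in~\eqref{eq:pointwise} cannot be lowered.
In the example of~\cite{TWW} with $n=2$ and $Y=S/\sqrt2$, the conditional law is uniform on a segment of length $\sqrt2\,S$, so that $C_Y=2S^2/\pi^2$.

\begin{remark}[Other distributions]
Suppose that $\rho_X$ is proportional to $e^{-V}$ for a convex potential with $V(x)\ge\nu\norm{x}$, $\nu>0$.
Applying Lemma~\ref{lem:main} to the slices of $\nu X$ gives
\[
  C_Y\le43\,\nu^{-2}(V(X)+m)^2 .
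\]
For independent exponential or centered Laplace variables with rates $\nu_i$, take $V(x)=\sum_i\nu_i|x_i|$ on the support and $\nu=\min_i\nu_i$.
Then $V(X)$ has the same Gamma law as before, so Theorem~\ref{thm:main} holds with $172/\nu^2$ in place of $172$.
\end{remark}

\begin{remark}[Bobkov's constant]
In~\cite{TWW}, $C_Y$ is estimated through Bobkov's inequality $C_Y\le B_Y\coloneqq432\sum_{i=1}^m\Var(Z_i\mid Y)$.
The comparison $\norm{X}\le S$ also controls this larger quantity for every $W$.
Indeed, $B_Y\le432\,\E[\norm{X}^2\mid Y]$, so the conditional Jensen inequality yields
\begin{equation}
  \label{eq:bobkov}
  \E[B_Y^p]^{1/p}\le432\,\E[\norm{X}^{2p}]^{1/p}\le432\,\E[S^{2p}]^{1/p}.
\end{equation}
Hence $\CPe\le C_{\exp^n}$ remains true if $\CPe$ is defined with $B_Y$ instead of the optimal constant $C_Y$.
This observation is not used in the proof above.
\end{remark}

\section{Future work on the dependence on the dimension}
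\label{sec:future}
For fixed $\eps$, $L$, and $k$, the bound~\eqref{eq:main2} grows like $n^2$, whereas $C_{\exp^n}$ grows like $n^3$.
Neither order is optimal.
At the price of invoking Bobkov's inequality, one can use the middle term of~\eqref{eq:bobkov}, which is at most $432\,n\,\Gamma(2p+1)^{1/p}$ by Minkowski's inequality.
By the recent proof of the Kannan--Lov\'asz--Simonovits conjecture (see~\cite{BKL}), $C_Y$ is comparable to the largest eigenvalue of the conditional covariance matrix of $X$ given $Y$.
Finding the true order of $\CPe$ thus amounts to estimating the moments of this eigenvalue uniformly in $W$, which we do not attempt here.

\section{Summary}
\label{sec:summary}
A Gaussian weight and a dilation bound the Poincar\'e constant of every slice of the exponential distribution in terms of the potential at any point of that slice.
Evaluating the potential at the random input reduces the theorem of~\cite{TWW} to a single moment of the Gamma distribution.
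The argument treats all subspaces at once, gives a smaller constant, and covers unequal rates and Laplace inputs as well.

\begin{thebibliography}{99}

\bibitem{BBCG}
D.~Bakry, F.~Barthe, P.~Cattiaux, and A.~Guillin.
A simple proof of the Poincar\'e inequality for a large class of probability measures including the log-concave case.
\textit{Electron. Commun. Probab.}, 13:60--66, 2008.

\bibitem{BKL}
P.~Bizeul, B.~Klartag, and J.~Lehec.
Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture.
arXiv:2610.05474, 2026.

\bibitem{Bobkov}
S.~G. Bobkov.
Isoperimetric and analytic inequalities for log-concave probability measures.
\textit{Ann. Probab.}, 27(4):1903--1921, 1999.

\bibitem{BL}
H.~J. Brascamp and E.~H. Lieb.
On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
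\textit{J. Funct. Anal.}, 22(4):366--389, 1976.

\bibitem{CDW}
P.~G. Constantine, E.~Dow, and Q.~Wang.
Active subspace methods in theory and practice: applications to kriging surfaces.
\textit{SIAM J. Sci. Comput.}, 36(4):A1500--A1524, 2014.

\bibitem{CT}
T.~Cui and X.~T. Tong.
A unified performance analysis of likelihood-informed subspace methods.
arXiv:2101.02417, 2021.

\bibitem{HS}
R.~Holley and D.~Stroock.
Logarithmic Sobolev inequalities and stochastic Ising models.
\textit{J. Stat. Phys.}, 46:1159--1194, 1987.

\bibitem{KLS}
R.~Kannan, L.~Lov\'asz, and M.~Simonovits.
Isoperimetric problems for convex bodies and a localization lemma.
\textit{Discrete Comput. Geom.}, 13:541--559, 1995.

\bibitem{KM}
A.~V. Kolesnikov and E.~Milman.
Remarks on the KLS conjecture and Hardy-type inequalities.
arXiv:1405.0617, 2014.

\bibitem{TWW}
M.~Teixeira Parente, J.~Wallin, and B.~Wohlmuth.
Generalized bounds for active subspaces.
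\textit{Electron. J. Stat.}, 14:917--943, 2020.
Numbering as in arXiv:1910.01399.

\bibitem{Zahm}
O.~Zahm, T.~Cui, K.~Law, A.~Spantini, and Y.~Marzouk.
Certified dimension reduction in nonlinear Bayesian inverse problems.
arXiv:1807.03712, 2018.

\end{thebibliography}

\end{document}
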